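# Two States Are Enough: Quantum–Classical Weight Norm Separation Without Weingarten Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational quantum circuits with Hamiltonian encodings are linear models on Fourier features, so they can be compared with classical regression on the same features. Thabet, Monbroussou, Mamon and Landman proved that, for two encodings, a circuit drawn from a unitary 4-design has a weight vector exponentially larger than the minimum norm least square estimator. Their proof uses fourth-order Weingarten calculus and a computer enumeration of permutations. In this work, we give a short elementary proof. The quantum half follows from squaring a cosine on one circle of states, and the classical half from Markov's inequality. The argument covers every normalized traceless observable. It also gives the exact variance of the squared norm, which sharpens the separation and corrects the order of the variance for the Golomb encoding.

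## I. Introduction

The output of a quantum model with Hamiltonian encoding is a Fourier series in the data [2]. A classical learner can use the same frequencies, or a random sample of them [3], and it is natural to ask when the two models differ. In [1], Thabet, Monbroussou, Mamon and Landman propose to compare the norm of the quantum weight vector with that of the minimum norm least square (MNLS) estimator. Their main separation result, Theorem 4 of [1], shows an exponential gap for the Golomb and ternary encodings.

The proof in [1] expands the quantum norm in matrix entries and integrates over pairs of permutations of four elements. The terms are sorted in four tables, one obtained by computer, and diagonal and non-diagonal Pauli observables are treated separately. The classical half uses an eigenvalue trace inequality and fourth moments of the kernel. The result is restated in [4, Theorem 7.4], and we know of no other proof. In [5, 6], the authors compute second moments of Fourier coefficients. These determine the mean of the squared norm but not its fluctuations.

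In this work, we obtain the fluctuations from two observations. First, the covariance of the squared outputs at two states is a quadratic polynomial in their fidelity. Second, this polynomial averages to zero over uniformly random states. The encoded states have the same mean fidelity as uniformly random ones, so only the leading coefficient matters.

The underlying viewpoint comes from the theory of designs. Polynomials in the fidelity are a classical tool there [7], and the variance of randomly rotated sampling rules is studied by representation theory in [8]. In [9, Theorem 4], the authors show that the mean squared integration error of a Gaussian random polynomial is proportional to the excess frame potential. Our variance formula is of the same type, for a non-Gaussian polynomial. The Parseval identity we start from appears in [1, Proposition 1] as a way of measuring the norm. Our proofs rely on none of these results.

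## II. Results

### A. Setup and notations

Let $N=2^n$ with $n\ge1$, and let $x$ be uniform on $[0,2\pi]^d$. Up to a global phase, a diagonal encoding with integer frequencies maps $|+\rangle^{\otimes n}$ to

$$
\psi_x=\frac1{\sqrt N}\sum_{j=1}^N e^{-ih_j^\top x}\,e_j,\qquad h_j\in\mathbb Z^d .
$$

The observable $O$ is Hermitian with $\operatorname{Tr}O=0$, and is normalized by $\operatorname{Tr}O^2=N$. This includes the non-identity Pauli strings treated in [1]. For a unitary $V$, put $A=V^\dagger OV$. The quantum model is

$$
f_Q(x)=\langle\psi_x|A|\psi_x\rangle=\frac1N\sum_{j\ne k}A_{jk}\,e^{i(h_j-h_k)^\top x},
$$

where the diagonal terms cancel because $\operatorname{Tr}A=0$. Let

$$
\Omega=\{h_j-h_k:j\neq k\},\qquad p=|\Omega|,\qquad R(\omega)=\#\{(j,k):h_j-h_k=\omega\}.
$$

The multiplicity $R(0)$ includes the pairs with $j=k$.

The feature map $\phi(x)\in\mathbb R^p$ has entries $\sqrt{2/p}\cos(\omega^\top x)$ and $\sqrt{2/p}\sin(\omega^\top x)$ for each pair $\pm\omega$ of nonzero frequencies. When the $h_j$ are distinct, this is the feature map of [1], where $p$ denotes either its dimension or the number of pairs. If $0\in\Omega$, we add the constant entry $1/\sqrt p$. Writing $f_Q=\beta_Q^\top\phi$, we have

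$$
\|\phi(x)\|=1,\qquad \mathbb E_x[\phi(x)\phi(x)^\top]=\frac Ip,\qquad \|\beta_Q\|^2=p\,\mathbb E_x[f_Q(x)^2].\tag{1}
$$

A unitary $k$-design is a distribution of $V$ that reproduces the Haar average of every polynomial homogeneous of degree $k$ in the entries of $V$ and of degree $k$ in their conjugates.

The dataset consists of independent uniform inputs $x_1,\dots,x_M$ and targets with $\|\boldsymbol y\|_\infty\le1$, as in [1]. Let $\Phi$ have rows $\phi(x_i)^\top$ and let $K=\Phi\Phi^\top$. When $K$ is invertible, $\beta_{\rm MNLS}=\Phi^\top K^{-1}\boldsymbol y$.

### B. Separation of quantum and classical models

The two encodings of [1], described in [10], have $d=1$:

- **The Golomb encoding.** The differences $h_j-h_k$, $j\ne k$, are all distinct.
- **The ternary encoding.** The $h_j$ are the numbers $\sum_{k=0}^{n-1}z_k3^k$ with $z\in\{0,1\}^n$.

The following is Theorem 4 of [1], with explicit error bounds.

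**Theorem 1.** *Let $V$ be drawn from a 4-design, and let $0<\delta<1$.*

1. *For any encoding, with probability at least $1-4M(M-1)/p$ over the inputs,*
$$\lambda_{\min}(K)>\tfrac12\quad\text{and}\quad\|\beta_{\rm MNLS}\|^2\le\min(2M,M^2).$$
2. *For the Golomb encoding, with probability at least $1-\delta$ over $V$,*
$$\left|\|\beta_Q\|^2-\frac{2^n(2^n-1)}{2^n+1}\right|\le\sqrt{\frac{6\cdot2^{-n}}{\delta}}.$$
3. *For the ternary encoding, with probability at least $1-\delta$ over $V$,*
$$\left|\|\beta_Q\|^2-\frac{3^n-1}{2^n+1}\right|\le\sqrt{\frac{6\,(27/32)^n}{\delta}}.$$

Take $\delta=0.9^n$ and $M=\operatorname{poly}(n)$. Except with exponentially small probability, $\|\beta_Q\|^2$ equals $2^n-2+o(1)$ for the Golomb encoding and $(3/2)^n+o(1)$ for the ternary one, while $\|\beta_{\rm MNLS}\|^2\le2M$. Item 1 is proved in Appendix A, and the other two in Appendix B.

### C. Moments of the quantum weight vector

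Items 2 and 3 come from a general formula, also proved in Appendix B.

**Theorem 2.** *If $V$ is drawn from a 2-design, then*

$$\mathbb E_V\|\beta_Q\|^2=\frac p{N+1}.$$

*If $V$ is drawn from a 4-design and the $h_j$ are distinct, then*

$$
\mathbb V_V\big[\|\beta_Q\|^2\big]=\frac{a\,p^2}{N^4}\left(\sum_{\omega\ne0}R(\omega)\big(R(\omega)-1\big)+\frac{N(N-1)}{N+1}\right),\tag{2}
$$

*where $a=\mathbb E_V|A_{12}|^4$ satisfies $1\le N^2a\le6$.*

The appendix of [1] states the variance as

$$
\Theta\Big(\frac{p^2}{N^6}\sum_{\omega\neq0}R(\omega)^2+\frac{p^2}{N^4}\Big).\tag{3}
$$

Equation (2) implies the upper bound in (3), which is the only direction used in [1]. It also shows that the lower bound holds exactly when $\sum_{\omega\ne0}R(\omega)(R(\omega)-1)$ is at least of order $N^2$. This is so for the ternary encoding. For the Golomb encoding the lower bound is false, since the variance has order $1/N$ rather than $1$.

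Repeated values of $h_j$ do not occur in either encoding. For completeness, Appendix C treats them for Pauli observables.

## III. Discussion

### A. Bounded models without concentration

The models above have exponentially small mean square output. Theorem 6 of [1] complements the separation with bounded Fourier series that have both large weights and large variance. Its proof uses a covering net and Taylor remainders. This result is of Kahane–Salem–Zygmund type [11, 12], and a classical moment argument, given in Appendix D, proves it in a few lines.

**Theorem 3.** *Let $\Lambda\subset\{-L,\dots,L\}^d$ have $q\ge1$ elements, with $L\geq1$, and let*

$$
f(x)=\frac1{\sqrt q}\sum_{\omega\in\Lambda}\big(\beta_{\omega,\cos}\cos(\omega^\top x)+\beta_{\omega,\sin}\sin(\omega^\top x)\big),
$$

*with independent coefficients uniform on $[-\sigma,\sigma]$.*

1. *With probability at least $1-\delta$, $\ \big|\|\beta\|^2-\frac23q\sigma^2\big|\le\sigma^2\sqrt{q\log(2/\delta)}$.*
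2. *If $\Lambda\cap(-\Lambda)=\emptyset$, then on the same event $\mathbb V_x[f]\ge\frac{\sigma^2}3-\frac{\sigma^2}2\sqrt{\log(2/\delta)/q}$.*
3. *For every integer $1\le k\le\sigma^{-2}$, $\ \mathbb P(\|f\|_\infty>1)\le(2kL+1)^d\,3^{-k}$. In particular, this probability is at most $(2dL)^{-d}$ if $\sigma^{-2}\ge3d\lceil\log_2(2dL)\rceil$.*

Thus $\sigma$ may have order $(d\log dL)^{-1/2}$, compared with $(d\log dL)^{-1}$ in [1]. The condition in item 2 is the convention of [1] on spectra. The bound in that item is half of the one printed in [1], where a factor $\mathbb E_x\cos^2(\omega^\top x)=1/2$ is omitted.

### B. Open Questions

The 4-design in Theorem 1 cannot be replaced by a 3-design. Let $V$ be uniform on the Clifford group, which is a 3-design [13], and let $O$ be a Pauli string. Up to sign, $A$ is then a uniform non-identity Pauli string. For the ternary encoding, $\psi_x$ is a product of states with $\langle Z\rangle=0$, so $f_Q\equiv0$ whenever $A$ contains a factor $Z$. This has probability $1-(3^n-1)/(4^n-1)$. One may ask how many non-Clifford gates restore the conclusion.

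As in [1], the unitary here is random rather than trained. The norm reached by training is a separate question, which our argument does not address.

## IV. Conclusion

The separation theorem of [1] needs only second moments on a sphere and one trigonometric identity. Working with pairs of states removes the permutation sums and the case distinction on observables, and leaves an exact formula for the variance.

## Appendix A: Eigenvalues of the kernel matrix

*Proof of Theorem 1, item 1.* By (1), $K_{ii}=1$, and $\mathbb E[K_{ij}^2]=\operatorname{Tr}[(I/p)^2]=1/p$ for $i\ne j$. Markov's inequality gives

$$
\mathbb P\big(\|K-I\|_F^2\ge\tfrac14\big)\le\frac{4M(M-1)}p .
$$

Outside this event $\lambda_{\min}(K)>1/2$, so

$$\|\beta_{\rm MNLS}\|^2=\boldsymbol y^\top K^{-1}\boldsymbol y\le2M.$$

This is at most $M^2$ for $M\ge2$. For $M=1$ we have $K=1$, and the squared norm is at most $1$. ∎

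## Appendix B: Norm of the quantum weight vector

*Proof of Theorem 1, items 2 and 3.* We apply Theorem 2.

- For the Golomb encoding, $p=N(N-1)$ and the sum in (2) vanishes. The variance is at most $6p^2/N^5\le6/N$.
- For the ternary encoding, each frequency has a unique base-3 expansion with digits in $\{-1,0,1\}$. As a difference of two bits, these digits arise in $1$, $2$ and $1$ ways. Hence $p=3^n-1$ and $\sum_\omega R(\omega)^2=(1+4+1)^n=6^n$. The bracket in (2) is at most this sum, so the variance is at most $6\cdot9^n6^n/64^n=6\,(27/32)^n$.

In both cases the mean is $p/(N+1)$, and Chebyshev's inequality concludes. ∎

To prove Theorem 2, note that $\|\beta_Q\|^2$ and $|A_{12}|^2$ are homogeneous of degree two in the entries of $V$ and in their conjugates. By the design hypotheses, we may therefore take $V$ Haar distributed from now on.

We use the standard moments of a uniform unit vector $u\in\mathbb C^D$. For Hermitian $B$,

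$$
\mathbb E_u\langle u|B|u\rangle=\frac{\operatorname{Tr}B}D,\qquad
\mathbb E_u\big[\langle u|B|u\rangle^2\big]=\frac{(\operatorname{Tr}B)^2+\operatorname{Tr}B^2}{D(D+1)}.\tag{4}
$$

These follow by diagonalizing $B$. Indeed, $(|u_j|^2)_j$ is uniform on the simplex, so $\mathbb E|u_j|^2=1/D$ and $\mathbb E|u_j|^2|u_k|^2=(1+\delta_{jk})/(D(D+1))$.

Put $g(u)=\langle u|A|u\rangle^2$. We need two lemmas, proved in the subsections below.

**Lemma 1.** *There is a constant $b$, depending only on $O$, such that for all unit vectors $u,v$, with $t=|\langle u|v\rangle|^2$,*

$$
\operatorname{Cov}_V\big(g(u),g(v)\big)=a\Big(t^2-\frac2{N(N+1)}\Big)+b\Big(t-\frac1N\Big).\tag{5}
$$

**Lemma 2.** *We have $1\le N^2a\le6$.*

*Proof of Theorem 2.* By (1), $\|\beta_Q\|^2=p\,\mathbb E_x\,g(\psi_x)$. For fixed $x$ the vector $V\psi_x$ is uniform, so (4) gives $\mathbb E_V\,g(\psi_x)=1/(N+1)$. This proves the formula for the mean.

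The variance is $p^2$ times the average of (5) over $u=\psi_x$ and $v=\psi_{x'}$, with $x,x'$ independent. For these states

$$t=\frac1{N^2}\sum_\omega R(\omega)\,e^{i\omega^\top(x-x')}.$$

By orthogonality, $\mathbb E\,t=R(0)/N^2$ and $\mathbb E\,t^2=\sum_\omega R(\omega)^2/N^4$. Therefore

$$
\frac{\mathbb V_V[\|\beta_Q\|^2]}{p^2}=a\left(\frac{\sum_\omega R(\omega)^2}{N^4}-\frac2{N(N+1)}\right)+b\,\frac{R(0)-N}{N^2}.\tag{6}
$$

If the $h_j$ are distinct, then $R(0)=N$ and the last term vanishes. Moreover $\sum_{\omega\ne0}R(\omega)=N^2-N$, so

$$\sum_\omega R(\omega)^2=\sum_{\omega\ne0}R(\omega)\big(R(\omega)-1\big)+2N^2-N.$$

Since $2N^2-N-\frac{2N^3}{N+1}=\frac{N(N-1)}{N+1}$, we obtain (2). The bounds on $a$ are Lemma 2. ∎

### 1. Covariance at two states

*Proof of Lemma 1.* The law of $A$ is invariant under unitary conjugation, and $g$ ignores global phases. Two pairs of unit vectors with the same $t$ are related by a unitary and phases. It is thus enough to consider the pairs $(u_0,u_\theta)$, where

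$$u_\theta=\frac{e_1+e^{i\theta}e_2}{\sqrt2},\qquad t=\frac{1+\cos\theta}2 .$$

Write $m=(A_{11}+A_{22})/2$ and $A_{12}=re^{i\alpha}$. Then

$$
g(u_\theta)=\big(m+r\cos(\theta+\alpha)\big)^2=m^2+\frac{r^2}2+2mr\cos(\theta+\alpha)+\frac{r^2}2\cos(2\theta+2\alpha).
$$

Conjugating $A$ by $\operatorname{diag}(1,e^{i\gamma},1,\dots,1)$ fixes $m$ and $r$ and adds $\gamma$ to $\alpha$. We may therefore average first over a uniform $\alpha$, which gives

$$
\mathbb E[g(u_0)g(u_\theta)]=\mathbb E\Big[\Big(m^2+\frac{r^2}2\Big)^2\Big]+2\,\mathbb E[m^2r^2]\cos\theta+\frac{\mathbb E[r^4]}8\cos2\theta .
$$

Now $\cos\theta=2t-1$ and $\cos2\theta=8t^2-8t+1$, and $\mathbb E\,g(u_\theta)$ does not depend on $\theta$. So the covariance equals $at^2+bt+c$, with $a=\mathbb E[r^4]$ and some constants $b,c$.

To eliminate $c$, average over a uniform unit vector $v$. By (4), $\mathbb E_v\,g(v)=1/(N+1)$ for *every* $V$. A constant has zero covariance with $g(u)$, so $\mathbb E_v[at^2+bt+c]=0$. Applying (4) to $B=|u\rangle\langle u|$, this reads

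$$\frac{2a}{N(N+1)}+\frac bN+c=0,$$

and (5) follows. ∎

### 2. Size of the leading coefficient

*Proof of Lemma 2.* We have $A_{12}=\langle u|O|v\rangle$, where $u,v$ are the first two columns of $V$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$. Let $w$ be the projection of $Ou$ on $u^\perp$, and let

$$s=\|w\|^2=\langle u|O^2|u\rangle-\langle u|O|u\rangle^2 .$$

Then $A_{12}=\langle w|v\rangle$. Applying (4) to $|w\rangle\langle w|$ in dimension $N-1$ gives

$$a=\frac{2\,\mathbb E[s^2]}{N(N-1)}.\tag{7}$$

By (4), $\mathbb E\,s=N/(N+1)$. Also $0\le s\le\langle u|O^2|u\rangle$ and $\operatorname{Tr}O^4\le(\operatorname{Tr}O^2)^2=N^2$. Using Jensen's inequality on the left and (4) on the right,

$$\frac{N^2}{(N+1)^2}\le\mathbb E[s^2]\le\frac{2N}{N+1}.$$

For $N\ge2$ this yields

$$1\le\frac{2N^3}{(N-1)(N+1)^2}\le N^2a\le\frac{4N^2}{N^2-1}\le6.\qquad∎$$

This completes the proofs of Theorems 1 and 2.

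## Appendix C: Encodings with repeated eigenvalues

Equation (6) holds for arbitrary $h_j$. For the observables of [1], its coefficients are explicit.

**Proposition 1.** *If $O^2=I$, then*

$$a=\frac{2(N+2)}{(N^2-1)(N+3)},\qquad b=-\frac{4a}{N+2}.$$

*In particular, for every encoding and every 4-design, $\mathbb V_V[\|\beta_Q\|^2]\le6p^2N^{-6}\sum_\omega R(\omega)^2$.*

*Proof.* Let $X=A_{11}$. The eigenvalues $\pm1$ of $O$ each have multiplicity $N/2$, so $(1+X)/2$ has the $\mathrm{Beta}(N/2,N/2)$ law. Hence

$$\mathbb EX^2=\frac1{N+1},\qquad\mathbb EX^4=\frac3{(N+1)(N+3)}.$$

Equation (7) with $s=1-X^2$ gives $a$. Equation (5) at $t=1$ becomes

$$\frac{2N}{(N+1)^2(N+3)}=\frac{N-1}N\left(a\,\frac{N+2}{N+1}+b\right),$$

which gives $b$. The bound follows from (6) and Lemma 2, since $b<0$ and $R(0)\ge N$. ∎

This is the upper bound in (3) with the frequency $0$ included. That term is necessary in general. For $h=(0,\dots,0,1)$, equation (6) gives a variance of order $p^2/N^2$, while (3) would give $p^2/N^4$.

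## Appendix D: Proof of Theorem 3

*Proof.* Item 1 is Hoeffding's inequality for the $2q$ squared coefficients, which lie in $[0,\sigma^2]$ and have mean $\sigma^2/3$. Item 2 follows because $\mathbb V_x[f]=\|\beta\|^2/(2q)$ by orthogonality. These two steps are as in [1].

For item 3 we combine the classical arguments behind Nikolskii's and Khintchine's inequalities. The polynomial $f^k$ has at most $(2kL+1)^d$ nonzero Fourier coefficients. By Cauchy–Schwarz and Parseval,

$$\|f\|_\infty^{2k}\le(2kL+1)^d\,\mathbb E_x[f(x)^{2k}].$$

For fixed $x$, $f(x)$ is a sum of independent symmetric uniform variables of total variance $\sigma^2/3$. The moment of order $2j$ of each summand is at most that of a Gaussian with the same variance, because $3^j\le(2j+1)!!$. Its odd moments vanish. Expanding the power and comparing term by term,

$$\mathbb E_\beta[f(x)^{2k}]\le(2k-1)!!\,(\sigma^2/3)^k\le(k\sigma^2/3)^k\le3^{-k}.$$

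Markov's inequality gives the first bound. For the second, let $\ell=\lceil\log_2(2dL)\rceil$ and $k=3d\ell$. Then $2kL+1\le4\ell\,2^\ell\le8^\ell$, so the probability is at most $(8/27)^{d\ell}\le(2dL)^{-d}$. ∎
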